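\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,cite,hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\PHI}{\mathbf{\Phi}}
\newcommand{\PSI}{\mathbf{\Psi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Finite-Horizon Distributed Control from Fewer Trajectories than States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many trajectories are needed to design a distributed controller for an unknown linear system with $n$ states and possibly dense dynamics. The setting is state-feedback LQG control over a fixed horizon $L$, with cost measured per state. System and cost matrices have bounded norm, and controllers are linear, with bounded gains and a prescribed sparsity pattern of bounded degree. Identifying such a system takes $\Omega(n)$ trajectories. We show that controlling it takes polynomially fewer. First, if the one-step cost is uniformly strongly convex in the input, a polynomial-time method uses $N\le n$ closed-loop trajectories to find a distributed controller whose expected gap to the centralized optimum is at most a constant times the smallest possible gap, plus $O(\min\{1,n/N^2\})$. This rate is minimax optimal, so the threshold is $N\asymp\sqrt n$. Second, to come within a small additive constant of the best distributed controller, $\Theta(n^{1-1/(2L)})$ open-loop trajectories are necessary and, with unlimited computation, sufficient. Arbitrary adaptive experiments still need $n^{1-O(1/L)}$ trajectories for this second task. The upper bounds rest on a form of data-driven System Level Synthesis in which persistence of excitation holds only in expectation.
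\end{abstract}

A networked system with $n$ states has up to order $n^2$ parameters, while a distributed controller for it has only order $n$. One of the hopes behind direct data-driven control is that the controller can be learned from less data than the model. The question matters most for large systems with unknown couplings, where collecting even $n$ trajectories may be out of reach.

For centralized linear quadratic control, the available theory favors models. Identify-then-control methods have strong guarantees \cite{dean,mania}, they can outperform policy gradient by polynomial factors \cite{turecht}, and lower bounds limit what any method can achieve \cite{lee,he}. Behavioral methods \cite{willems,depersis,coulson} do not form a model, but they assume persistently exciting data, from which one could be formed. For distributed control, fewer than $n$ samples are known to suffice when the \emph{dynamics} are sparse, through sparse regression \cite{fattahi} or through local noise-free data on a known graph \cite{alonso}. Without such structure one can use zeroth-order policy optimization \cite{li,furieri}. The bound in \cite{li}, which concerns stationary points of an infinite-horizon cost, grows with the cube of the number of gains. We are not aware of an earlier guarantee for distributed control of general dense dynamics from $o(n)$ trajectories.

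Our starting point is the work of Xue and Matni \cite{xue}. They write the system responses of System Level Synthesis (SLS) \cite{anderson} as linear combinations of recorded trajectories, remove the effect of noise by averaging, and propose distributed control as the setting where this should pay off most. Their coefficient matrix is a right inverse of the recorded states, so it exists only once $n$ independent states have been seen. We show that, for distributed design, averaging can also take the place of this rank condition.

\textbf{Contributions:} We work with a fixed horizon $L$, bounded system and cost matrices, sparse controllers with bounded gains, and the cost per state. The dynamics need not be sparse, stable or controllable.
\begin{itemize}
\item Suppose the one-step cost is uniformly strongly convex in the input. A polynomial-time method with $N\le n$ trajectories matches the price of decentralization up to a constant factor and an additive $O(n/N^2)$ (Theorem~\ref{thm:closed}). The rate $\min\{1,n/N^2\}$ is optimal over all adaptive experiments. On the same class, with $N=o(n)$, no estimate of the input matrix has a worst-case relative error noticeably below that of the zero matrix (Theorem~\ref{thm:sqrt}). Control is therefore quadratically cheaper than identification.
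\item Finding the best distributed controller is a non-convex problem. A single open-loop data set of $O(n^{1-1/(2L)})$ trajectories determines the cost of all distributed controllers simultaneously to any fixed accuracy (Theorem~\ref{thm:open}). For every $L$, this exponent is optimal among open-loop experiments, and no adaptive experiment brings it below $1-4/(L+2)$ (Theorem~\ref{thm:global}).
\end{itemize}
Several ingredients come from earlier work. Unbiased gradients built from two independent experiments go back to iterative feedback tuning \cite{ift} and its randomized variant \cite{gerencser}. The use of cycles of independent samples to estimate polynomial functionals from sublinear data follows Kong and Valiant \cite{kv1,kv2}; we need such estimates to hold uniformly over exponentially many controllers. Our backward pass is policy search by dynamic programming \cite{psdp}. The lower bounds use the van Trees inequality, as in \cite{lee}, and the standard conditioning argument for adaptive matrix-vector queries \cite{simchowitz}. A square-root law is known for structured matrix approximation \cite{amsel}, but it relies on products with the transpose, which a physical experiment does not provide.

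\textbf{Paper structure:} Section~\ref{sec:problem} states the problem. Section~\ref{sec:lib} represents system responses by small trajectory libraries. Section~\ref{sec:upper} proves the sub-optimality bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} discusses limitations.

\textbf{Notation:} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_q}$ for the spectral (or Euclidean), Frobenius and Schatten norms, and $\|f\|_{L^s}=(\E|f|^s)^{1/s}$. The $(t,s)$ block of an operator $\mc M$ is $\mc M(t,s)$, indexed from $0$. A standard Gaussian matrix has independent $\mc N(0,1)$ entries. We freely use Gaussian concentration and the usual bounds on the extreme singular values of such matrices \cite{vershynin}. The symbols $C,c,n_0$ denote positive constants that depend only on the parameters $(L,d,\kappa)$ below and may change from line to line.

\section{Problem Statement}\label{sec:problem}

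Consider the system
\begin{equation}\label{eq:lti}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad t=0,\dots,L-1,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $m\le n$. Here $x(0)=w(-1)$, and $w(-1),\dots,w(L-1)$ are independent $\mc N(0,I)$ vectors. Let $\mathbf x,\mathbf u,\mathbf w$ be the stacked signals. A causal linear controller $\mathbf u=\K\mathbf x$ has cost per state
\begin{equation}
J(\K)=\frac1n\,\E\sum_{t=0}^{L-1}\big[x(t+1)^\top Qx(t+1)+u(t)^\top Ru(t)\big],\qquad Q,R\succeq0 .
\end{equation}
This is the usual normalization for large networks; see, e.g., \cite{zhou}. Throughout, we fix $\kappa\ge4$ and assume
\begin{equation}\label{eq:bounded}
\|A\|,\ \|B\|,\ \|Q\|,\ \|R\|\le\kappa .
\end{equation}

A \emph{pattern} $\mc S$ is a set of causal positions in the $mL\times n(L+1)$ matrix $\K$, with at most $d\ge1$ positions in each row and column. The set $\KK$ of \emph{distributed controllers} consists of the matrices supported on $\mc S$ with entries in $[-1,1]$. Any other bound on the gains reduces to this one by rescaling the input. The pattern is \emph{fully decentralized} if each input reads only the current value of one fixed state, and different inputs read different states. Let $J^\star$ be the optimal centralized LQG cost and $J_\KK=\min_{\KK}J$. We call $J_\KK-J^\star$ the price of decentralization.

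A \emph{rollout} is one run of \eqref{eq:lti} with fresh noise, in which states and inputs are recorded. A \emph{learner} knows everything except $(A,B)$. It performs $N\ge1$ rollouts and returns a causal linear controller $\hat\K$. Each input may be any randomized measurable function of all earlier observations, with no bound on its size. The learner is \emph{open-loop} if it chooses all inputs before the first rollout, as in the replay experiment of \cite{xue}.

\section{System Responses without Persistence of Excitation}\label{sec:lib}

We first describe the closed loop by its system responses, and then represent these responses by trajectory libraries far too small to be persistently exciting.

\subsection{System Level Synthesis}

The dynamics read $\mathbf x=\mc F\mathbf w+\mc T\mathbf u$, where $\mc F(t,s)=A^{t-s}$ for $t\ge s$, $\mc T(t,s)=A^{t-s-1}B$ for $t>s$, and the other blocks vanish. Put $\mc Q=\diag(0,Q,\dots,Q)$, $\mc R=I_L\otimes R$ and $\mathbf z=(\mc Q^{1/2}\mathbf x,\mc R^{1/2}\mathbf u)$. If we add a probing signal and apply $\mathbf u=\K\mathbf x+\mathbf v$, then
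\begin{equation}\label{eq:resp}
\begin{bmatrix}\mathbf x\\ \mathbf z\end{bmatrix}
=\begin{bmatrix}\PHI_x&\PSI_x\\ \PHI_z&\PSI_z\end{bmatrix}
\begin{bmatrix}\mathbf w\\ \mathbf v\end{bmatrix},
\qquad
\begin{bmatrix}\PHI_x&\PSI_x\end{bmatrix}=\sum_{j=0}^L(\mc T\K)^j\begin{bmatrix}\mc F&\mc T\end{bmatrix}.
\end{equation}
Let $\gamma\ge1$ be a known bound, valid for all $\K\in\KK$, on the norm of the $2\times2$ block matrix in \eqref{eq:resp}. By \eqref{eq:bounded} and $\|\K\|\le d$, we may take $\gamma=C$.

The total cost is $\J:=nJ=\|\PHI_z\|_F^2$, which is at most $2\gamma^2nL$ on $\KK$. Replacing $\K$ by $\K+\Delta$ amounts to setting $\mathbf v=\Delta\mathbf x$, and this changes $\PHI_z$ to $\PHI_z+\PSI_z\Delta(I-\PSI_x\Delta)^{-1}\PHI_x$. Hence, on the causal positions,
\begin{equation}\label{eq:grad}
\nabla\J=2\PSI_z^\top\PHI_z\PHI_x^\top,\qquad
\nabla^2\J[\Delta,\Delta]=2\|\PSI_z\Delta\PHI_x\|_F^2+4\langle\PHI_z,\PSI_z\Delta\PSI_x\Delta\PHI_x\rangle .
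\end{equation}
In particular, $|\nabla^2\J[\Delta,\Delta]|\le\beta\|\Delta\|_F^2$ on $\KK$, where $\beta:=6\gamma^4$.

\subsection{An Unbiased Data-Driven Formulation}

\begin{definition}
A \emph{library} of size $b$ for $\K$ consists of $b$ independent rollouts with $\mathbf u=\K\mathbf x+\mathbf v$. The signals $\mathbf x,\mathbf z,\mathbf v$ form the columns of matrices $\mc X,\mc Z,\mc V$. The library is \emph{probing} if $\mathbf v\sim\mc N(0,I)$ and \emph{passive} if $\mathbf v=0$.
\end{definition}

In a probing library with $b<mL$, no coefficient matrix $G$ satisfies $\mc VG=I$. The choice $G=\mc V^\top/b$ satisfies it on average:
\begin{equation}\label{eq:unbiased}
\E[\mc VG]=I,\qquad \E[\mc XG]=\PSI_x,\qquad \E[\mc ZG]=\PSI_z .
\end{equation}
Since $\|\mc VG-I\|\ge1$, the small-gain analysis of \cite{xue} cannot be applied to these approximate responses. However, a distributed design depends on them through only $O(n)$ gradient entries, and those can be accurate.

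\begin{lemma}\label{lem:grad}
Let $\K\in\KK$. Take a passive library $(\mc X_0,\mc Z_0)$ and an independent probing library $(\mc V_1,\mc Z_1)$, each of size $b$, and set
\begin{equation}\label{eq:ghat}
\hat g=\frac2{b^2}\,\mc V_1\,(\mc Z_1^\top\mc Z_0)\,\mc X_0^\top .
\end{equation}
For every $(i,j)\in\mc S$, the entry $\hat g_{ij}$ has mean $(\nabla\J(\K))_{ij}$ and variance at most $16\gamma^6(1/b+2nL/b^2)$.
\end{lemma}

\begin{proof}
The mean follows from independence, \eqref{eq:grad} and \eqref{eq:unbiased}. Write $\hat g_{ij}=2\langle\bar\xi,\bar\zeta\rangle$, where $\bar\xi$ is the average of $\xi=\mathbf v_i\mathbf z$ over the probing library and $\bar\zeta$ is the average of $\zeta=\mathbf x_j\mathbf z$ over the passive one.

For a centered jointly Gaussian scalar $s$ and vector $z$,
\[
\Cov(sz)=\E[s^2]\Cov(z)+\E[sz]\,\E[sz]^\top\preceq2\,\E[s^2]\Cov(z).
\]
The means and covariances of $\xi$ and $\zeta$ therefore satisfy $\|\mu_\xi\|\le\gamma$, $\|\mu_\zeta\|\le\gamma^2$, $\|\Sigma_\xi\|\le2\gamma^2$, $\|\Sigma_\zeta\|\le2\gamma^4$ and $\tr\Sigma_\zeta\le4\gamma^4nL$. By independence,
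\[
\operatorname{Var}\langle\bar\xi,\bar\zeta\rangle
=\frac{\mu_\zeta^\top\Sigma_\xi\mu_\zeta+\mu_\xi^\top\Sigma_\zeta\mu_\xi}{b}+\frac{\tr(\Sigma_\xi\Sigma_\zeta)}{b^2}
\le4\gamma^6\Big(\frac1b+\frac{2nL}{b^2}\Big).\qedhere
\]
\end{proof}

The dimension is divided by $b^2$ because every probing rollout is compared with every passive one.

\begin{remark}
The entry $\hat g_{ij}$ uses only the probes of input $i$, the record of state $j$, and the $b\times b$ matrix $\mc Z_1^\top\mc Z_0$. If $Q$ and $R$ are block-diagonal across the nodes of a network, this matrix is a sum of locally computed terms. The only global operation is then one sum per pair of libraries.
\end{remark}

\section{Sub-optimality Analysis}\label{sec:upper}

\subsection{Closed-Loop Libraries}

Our first result compares the learned distributed controller with the optimal centralized one.

\begin{theorem}\label{thm:closed}
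Assume \eqref{eq:bounded} and $R+B^\top QB\succeq I/\kappa$. For every $N\le n$, a polynomial-time learner returns $\hat\K\in\KK$ with
\[
\E J(\hat\K)-J^\star\le C\,(J_\KK-J^\star)+C\min\Big\{1,\frac{n}{N^2}\Big\}.
\]
In particular, if the optimal LQG controller lies in $\KK$, the expected sub-optimality is $O(n/N^2)$.
\end{theorem}

The learner chooses the gains one time step at a time, starting from the last. Each of these problems is strongly convex, and we solve it by projected gradient steps.

To describe a step, fix $\mc S'\subseteq\mc S$ and let $\KK'\subseteq\KK$ be obtained by freezing the entries outside $\mc S'$. A \emph{step of batch size $b$} from $\K\in\KK'$ computes \eqref{eq:ghat}, subtracts $\hat g_{ij}/(2\beta)$ from each entry in $\mc S'$, and clips the result to $[-1,1]$. Define the stationarity measure
\[
\mc D(\K)=\max_{\mc Y\in\KK'}\big[\langle\nabla\J(\K),\K-\mc Y\rangle-\beta\|\K-\mc Y\|_F^2\big].
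\]
When the bounds on the gains are inactive, it equals the squared norm of the gradient on $\mc S'$ divided by $4\beta$.

\begin{lemma}\label{lem:descent}
The result $\K^+$ of a step of batch size $b$ satisfies
\begin{equation}\label{eq:descent}
\E\J(\K^+)\le\J(\K)-\mc D(\K)+2d\gamma^2nL\Big(\frac1b+\frac{2nL}{b^2}\Big).
\end{equation}
If $\J$ is $(1/\kappa)$-strongly convex on $\KK'$, then a sequence of steps using at most $N\le n$ rollouts produces $\hat\K$ with $\E\J(\hat\K)-\min_{\KK'}\J\le Cn^2/N^2$.
\end{lemma}

\begin{proof}
Let $e$ be the restriction of $\hat g-\nabla\J(\K)$ to $\mc S'$. The point $\K^+$ minimizes $\langle\hat g,\mc Y-\K\rangle+\beta\|\mc Y-\K\|_F^2$ over $\mc Y\in\KK'$. By smoothness and Young's inequality, every $\mc Y\in\KK'$ satisfies
\begin{align*}
\J(\K^+)&\le\J(\K)+\langle\hat g,\K^+-\K\rangle+\beta\|\K^+-\K\|_F^2+\frac{\|e\|_F^2}{2\beta}\\
&\le\J(\K)+\langle\hat g,\mc Y-\K\rangle+\beta\|\mc Y-\K\|_F^2+\frac{\|e\|_F^2}{2\beta}.
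\end{align*}
Choose the $\mc Y$ that attains $\mc D(\K)$ and take expectations. Lemma~\ref{lem:grad} and $|\mc S|\le dnL$ give \eqref{eq:descent}.

In the strongly convex case, let $\K^\circ$ be the minimizer and put $\tau=1/(2\beta\kappa)$. We have
\[
\langle\nabla\J(\K),\K-\K^\circ\rangle\ge\J(\K)-\J(\K^\circ)+\|\K-\K^\circ\|_F^2/(2\kappa).
\]
The choice $\mc Y=\K+\tau(\K^\circ-\K)$ thus gives $\mc D(\K)\ge\tau(\J(\K)-\J(\K^\circ))$. Let $\varrho=(1-\tau)^{-1/4}$ and use batch size $\lceil\varrho^k\rceil$ in step $k$. After $h$ steps, the expected gap is at most
\[
Cn\varrho^{-4h}+Cn\sum_{k=1}^h\varrho^{-4(h-k)}(\varrho^{-k}+n\varrho^{-2k})\le Cn(\varrho^{-h}+n\varrho^{-2h}).
\]
These steps use at most $C\varrho^h$ rollouts, so the largest affordable $h\ge0$ has $\varrho^h\ge cN$. The claim follows because $1/N\le n/N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Since $J\le C$ on $\KK$, it suffices to prove the bound with $n/N^2$, and we may assume $N\ge L$. Let
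\[
\mathsf P(K,P)=Q+K^\top RK+(A+BK)^\top P(A+BK).
\]
A memoryless controller $u(t)=K_tx(t)$ has $\J=\sum_{t=0}^L\tr P_t-\tr Q$, where $P_L=Q$ and $P_t=\mathsf P(K_t,P_{t+1})$. Write $K_t^\star,P_t^\star$ for the LQG solution and $H_t=R+B^\top P^\star_{t+1}B$. Completion of squares gives
\[
\mathsf P(K,P^\star_{t+1})-P_t^\star=(K-K_t^\star)^\top H_t(K-K_t^\star),\qquad
n(J-J^\star)=\sum_t\E\big\|H_t^{1/2}(u(t)-K_t^\star x(t))\big\|^2,
\]
where the second identity holds for every causal linear controller.

Let $K_t^\circ$ be the $(t,t)$ block of an optimal controller in $\KK$. Under that controller, the coefficient of $w(t-1)$ in $u(t)-K_t^\star x(t)$ is $K_t^\circ-K_t^\star$. Therefore
\begin{equation}\label{eq:price}
\tr\big[\mathsf P(K_t^\circ,P^\star_{t+1})-P_t^\star\big]\le n(J_\KK-J^\star)\quad\text{for every }t .
\end{equation}

The learner proceeds through $t=L-1,\dots,0$. At stage $t$ it freezes $u(s)=0$ for $s<t$ and $u(s)=\hat K_sx(s)$ for $s>t$, and optimizes $u(t)=Kx(t)$ over the positions allowed by $\mc S$. Let $\hat P_t$ be the cost-to-go matrices of the learned gains. Up to a constant, the objective at stage $t$ is $\tr[\Sigma_t\mathsf P(K,\hat P_{t+1})]$, where $\Sigma_t$ is the covariance of $x(t)$ under zero input. We have $I\preceq\Sigma_t\preceq CI$ and $\hat P_{t+1}\succeq Q$, so this objective is $(1/\kappa)$-strongly convex. The learner obtains $\hat K_t$ from Lemma~\ref{lem:descent} with $\lfloor N/L\rfloor$ fresh rollouts.

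Put $\epsilon_t=\E\tr(\hat P_t-P_t^\star)$. Using $\hat P_t\succeq P_t^\star$, then Lemma~\ref{lem:descent}, and then \eqref{eq:price},
\begin{align*}
\epsilon_t&\le\E\tr\big[\Sigma_t(\hat P_t-P_t^\star)\big]
\le\E\tr\big[\Sigma_t(\mathsf P(K_t^\circ,\hat P_{t+1})-P_t^\star)\big]+Cn^2/N^2\\
&\le C\epsilon_{t+1}+Cn(J_\KK-J^\star)+Cn^2/N^2 .
\end{align*}
Since $\epsilon_L=0$ and $n(\E J(\hat\K)-J^\star)=\sum_t\epsilon_t$, the theorem follows.
\end{proof}

The constant in Theorem~\ref{thm:closed} can grow rapidly with $L$. For stationary points, the dependence on all parameters is polynomial and no convexity is needed.

\begin{corollary}
Take $\mc S'=\mc S$ and $0<\varepsilon\le1$. With $O(\sqrt{dnL}\,\varepsilon^{-3/2}+d\varepsilon^{-2})$ rollouts, where the implied constant is absolute, one finds $\hat\K\in\KK$ with $\E\mc D(\hat\K)\le\varepsilon\gamma^2nL$.
\end{corollary}

\begin{proof}
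Run $k=\lceil6/\varepsilon\rceil$ steps of batch size $b=\lceil6d/\varepsilon+\sqrt{12dnL/\varepsilon}\,\rceil$, and return the starting point of a uniformly chosen step. Summing \eqref{eq:descent} gives $\E\mc D(\hat\K)\le2\gamma^2nL(1/k+d/b+2dnL/b^2)$.
\end{proof}

\subsection{Open-Loop Libraries}

We next compete with $J_\KK$ itself, using only data recorded before any controller is chosen.

\begin{theorem}\label{thm:open}
Assume \eqref{eq:bounded}. For every $N\le n$, an open-loop learner with unlimited computation returns $\hat\K\in\KK$ with
\[
\E J(\hat\K)-J_\KK\le C\Big(\frac{n^{1-1/(2L)}}{N}\Big)^{L}.
\]
\end{theorem}

The learner minimizes an unbiased estimate of the whole cost function. With $\Sigma=\mc F\mc F^\top$, equation \eqref{eq:resp} gives
\begin{equation}\label{eq:poly}
J(\K)=\frac1n\sum_{i,j=0}^L\tr\Big[(\mc Q+\K^\top\mc R\K)\,(\mc T\K)^i\,\Sigma\,\big((\mc T\K)^j\big)^\top\Big].
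\end{equation}
Only the $(L,0)$ block of $(\mc T\K)^L$ can be nonzero, and $\Sigma(0,0)=I$. We may therefore replace $\Sigma$ by $I$ in the term $i=j=L$. After this replacement, each term has at most $2L$ unknown factors.

Collect one passive and $2L$ probing libraries for the zero controller, each of size $b=\lfloor N/(2L+1)\rfloor$. In each term, replace $\Sigma$, if present, by $\mc X_0\mc X_0^\top/b$, and replace the $k$th occurrence of $\mc T$ by $\mc X_k\mc V_k^\top/b$. Call the result $\hat J(\K)$. By independence and \eqref{eq:unbiased}, $\E\hat J(\K)=J(\K)$. To make the estimate uniform over $\KK$, we need moments of order $n$.

\begin{lemma}\label{lem:cycle}
Let $p\ge2$, let $\Xi_1,\dots,\Xi_k$ be independent $p\times b$ standard Gaussian matrices, and let $M_1,\dots,M_k\in\R^{p\times p}$ have norm at most one. Put
\[
f=\frac1{pb^k}\tr\big(M_1\Xi_1\Xi_1^\top\cdots M_k\Xi_k\Xi_k^\top\big).
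\]
If $p^{1-1/k}\le b\le p$, then $\|f-\E f\|_{L^p}\le C_k\sqrt{p^{k-1}/b^k}$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Pisier's inequality \cite{pisier} states that a smooth function of a standard Gaussian vector satisfies $\|f-\E f\|_{L^p}\le\frac\pi2\sqrt p\,\big\|\,\|\nabla f\|_F\big\|_{L^p}$. For $k=1$ we have $\|\nabla f\|_F\le2\|\Xi_1\|_F/(pb)$, and the claim follows.

For $k\ge2$, put $Y_j=\Xi_j^\top M_{j+1}\Xi_{j+1}$ with cyclic indices. Then $pb^kf=\tr(Y_1\cdots Y_k)$ and
\[
pb^k\,\nabla_{\Xi_1}f=M_2\Xi_2Y_2\cdots Y_k+(Y_1\cdots Y_{k-1}\Xi_k^\top M_1)^\top ,
\]
and similarly for the other $\Xi_j$. Let $q=2(k-1)$. By H\"older's inequality for Schatten norms, the Frobenius norm of each summand is at most one factor $\|\Xi_i\|$ times $k-1$ factors $\|Y_j\|_{S_q}$.

Let the $b$ orthonormal columns of $E$, chosen as a function of $\Xi_j$, span a space containing the range of $M_{j+1}^\top\Xi_j$. Then $\Gamma_j=E^\top\Xi_{j+1}$ is a $b\times b$ standard Gaussian matrix, and $\|Y_j\|_{S_q}\le\|\Xi_j\|\,\|\Gamma_j\|_{S_q}$. The function $\|\Gamma_j\|_{S_q}$ is $1$-Lipschitz and has mean at most $2b^{1/2+1/q}=2b^{k/q}$. Our assumption on $b$ says that $\sqrt p\le b^{k/q}$. Gaussian concentration therefore gives
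\[
\big\|\,\|\Gamma_j\|_{S_q}\big\|_{L^{2kp}}\le C_kb^{k/q},\qquad \big\|\,\|\Xi_j\|\,\big\|_{L^{2kp}}\le C_k\sqrt p .
\]
H\"older's inequality for the $2k-1$ random factors yields $\big\|\,\|\nabla f\|_F\big\|_{L^p}\le C_kp^{k/2}b^{k/2}/(pb^k)$. Multiplying by $\sqrt p$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Let $p=n(L+1)+mL$. If $b<p^{1-1/(2L)}$, the bound is trivial because $J\le C$ on $\KK$. Otherwise, let $\hat\K$ minimize $\hat J$ over $\KK$.

Stack the signals $(\mathbf w,\mathbf v)$ of library $k$ into a $p\times b$ standard Gaussian matrix $\Xi_k$, adding unused rows for the passive library. Each estimated factor is $\Xi_k\Xi_k^\top/b$ multiplied on both sides by deterministic matrices of norm at most $C$.

Split $\mc Q+\K^\top\mc R\K$ into its two summands, and treat each occurrence of $\K$ as a separate argument. Then $\hat J-J$ is a sum of at most $C$ multilinear forms, each with at most $2L+2$ arguments. The absolute value of such a form is maximized at a tuple of vertices of the cube $\KK$, and there are at most $2^{(2L+2)|\mc S|}\le e^{Cp}$ tuples. At each tuple, Lemma~\ref{lem:cycle} applies after rescaling, with some $k\le2L$. Its bound increases with $k$ because $b\le p$. Since $\E\max_{i\le h}|f_i|\le h^{1/p}\max_i\|f_i\|_{L^p}$, we obtain
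\[
\E\sup_{\K\in\KK}|\hat J(\K)-J(\K)|\le C\sqrt{p^{2L-1}/b^{2L}}\le C\big(n^{1-1/(2L)}/N\big)^L .
\]
Finally, $J(\hat\K)-J_\KK\le2\sup_\KK|\hat J-J|$.
\end{proof}

\begin{remark}
The proof also covers localized SLS implementations $\K=\hat\PHI_u\hat\PHI_x^{-1}$, where $\hat\PHI_u$ and the strictly causal $\hat\PHI_x-I$ have prescribed patterns of degree $d$ and entries in $[-1,1]$. Such a $\K$ is a polynomial of degree at most $L+1$ in these two matrices.
\end{remark}

\section{Sample Complexity Lower Bounds}\label{sec:lower}

In this section, $T=NL$ is the total number of observed transitions. We describe systems by blocks of states and write $x^+$ for the next value of a block. Every block also receives its own noise, which we omit from the displays, and leftover coordinates are pure noise. We bound the risk under a prior on $(A,B)$, so we may condition on the learner's random seed and treat the learner as deterministic.

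\subsection{The Square-Root Threshold}

\begin{theorem}\label{thm:sqrt}
For $n\ge n_0$, there are weights $Q,R$, a fully decentralized pattern, and a family of systems satisfying \eqref{eq:bounded}, $R+B^\top QB\succeq I/\kappa$, $J_\KK=J^\star$ and $\|B\|_F^2\ge cn$, such that the following hold for every $N\le n$.
\begin{enumerate}
\item[(a)] Every learner has $\E J(\hat\K)-J^\star\ge c\min\{1,n/N^2\}$ on some system in the family, even if it may return a centralized controller.
\item[(b)] Every learner that returns an estimate $\hat B$ has $\E\|\hat B-B\|_F^2\ge(1-CN/n)\|B\|_F^2$ on some system in the family.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:closed}, this shows that for $\sqrt n\ll N\ll n$ the sub-optimality on this family tends to zero, while the minimax relative identification error tends to one.

\begin{proof}
Let $r=\lfloor n/5\rfloor$, with $x_0,u\in\R^r$ and $x_1\in\R^{4r}$. Take $Q=I$, $R=0$ and
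\[
x_0^+=0,\qquad x_1^+=M(u-Dx_0),\qquad D=\diag(\theta),\quad\theta\in[-1,1]^r .
\]
Input $i$ reads coordinate $i$ of $x_0$. The family consists of the systems for which all singular values of $M$ lie in $[1/2,7/2]$. The optimal controller $u=Dx_0$ lies in $\KK$. Let $\hat\theta$ be the diagonal of the learner's gain from $x_0(0)$ to $u(0)$, clipped to $[-1,1]$. On the family,
\begin{equation}\label{eq:theta}
n(J(\hat\K)-J^\star)\ge\tfrac14\|\hat\theta-\theta\|^2 .
\end{equation}
For the prior, give $M$ independent $\mc N(0,1/r)$ entries, and give the $\theta_i$ independent densities $\cos^2(\pi\theta_i/2)$. The system lies outside the family with probability at most $2e^{-r/8}$.

(a) By adding rollouts, we may assume $N\ge\sqrt n$. Let $\Xi\in\R^{r\times T}$ collect the values of $x_0$ entering the $T$ transitions, and let $W$ collect the corresponding noise on $x_1$. Reveal $\Xi$, $Y=MD\Xi-W$ and all other noise in advance. Each transition can then be simulated with one product $u\mapsto Mu$. We may thus assume that the learner adaptively queries $M$ on the $\min\{T,r\}$ orthonormal columns of a matrix $E$.

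Condition on $\Xi$. The rows of $[Y\ \ \sqrt rM]$ are independent $\mc N(0,\Sigma_\theta)$ vectors, where
\[
\Sigma_\theta=\begin{bmatrix}I+H^\top H&H^\top\\ H&I\end{bmatrix},\qquad H=D\Xi/\sqrt r,\qquad\|\Sigma_\theta^{-1}\|\le(1+\|H\|)^2 .
\]
The learner observes $Z=[Y\ \ \sqrt rME]$, and each query is a function of earlier columns of $Z$. By the chain rule, the density of $Z$ is the product of the $\mc N(0,\mc C)$ densities of its rows. Here $\mc C=\bar E^\top\Sigma_\theta\bar E$, with $\bar E=\diag(I,E)$ evaluated at the realized queries.

This formula holds with any positive definite matrix in place of $\Sigma_\theta$. The score for $\theta_i$ therefore equals the score at $s=0$ of the affine family $\Sigma_\theta+s\,\partial_i\Sigma_\theta$. The eigenvalues of $\mc C$ lie between the extreme eigenvalues of the full covariance, which justifies differentiating twice under the integral. With $\dot{\mc C}_i=\bar E^\top(\partial_i\Sigma_\theta)\bar E$, the Fisher information is
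\[
I_i=\E\Big[\tr\big(Z\mc C^{-1}\dot{\mc C}_i\mc C^{-1}\dot{\mc C}_i\mc C^{-1}Z^\top\big)-2r\tr\big((\mc C^{-1}\dot{\mc C}_i)^2\big)\Big]
\le\E\big[\|Z\|^2\|\Sigma_\theta^{-1}\|^3\|\dot{\mc C}_i\|_F^2\big].
\]
Let $\xi_i$ and $E_i$ be the rows of $\Xi$ and $E$, and put $\nu=\max_i\|\xi_i\|^2$. Whatever the queries are,
\[
\sum_i\|\dot{\mc C}_i\|_F^2\le\sum_i\Big(\frac{4\|\xi_i\|^4}{r^2}+\frac{2\|\xi_i\|^2\|E_i\|^2}{r}\Big)\le\frac{4\nu^2+2\nu T}{r}.
\]
We have $\|Z\|\le\|[Y\ \ \sqrt rM]\|$ and $\sqrt n\le T\le nL$. Hence each fixed moment of $\|Z\|^2/r$, $\|\Sigma_\theta^{-1}\|$ and $\nu/T$ is bounded by a constant. Averaging over $\Xi$ and $\theta$ gives $\sum_i\E I_i\le CT^2$.

The van Trees inequality \cite{gill} states, for this prior, that $\E(\hat\theta_i-\theta_i)^2\ge1/(\E I_i+\pi^2)$. By convexity,
\[
\E\|\hat\theta-\theta\|^2\ge\frac{r^2}{CT^2+\pi^2r}\ge\frac{cn^2}{N^2}.
\]
Systems outside the family contribute at most $8re^{-r/8}$ to the left side, which is negligible because $N\le n$. Now apply \eqref{eq:theta}.

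(b) Reveal $\theta$ and all the noise. The learner then sees $M$ only on an adaptively chosen subspace of dimension at most $T$. Conditionally on its observations, $M$ is still a centered Gaussian matrix with the original variance on the orthogonal complement. Thus $\E\|\hat M-M\|_F^2\ge4(r-T)$ for every estimate $\hat M$, whereas $\E\|M\|_F^2=4r$. Projecting $\hat M$ onto $\{\|\hat M\|\le4\}$ can only reduce its error on the family. After this projection, systems outside the family contribute at most $Cre^{-r/16}$. The claim follows.
\end{proof}

\subsection{The Best Distributed Controller}

Our last result shows that the dependence of the exponent on the horizon in Theorem~\ref{thm:open} is unavoidable.

\begin{theorem}\label{thm:global}
Let $n\ge n_0$. For each of the two cases below, there are weights $Q,R$ and a fully decentralized pattern such that every learner returning $\hat\K\in\KK$ has $\E J(\hat\K)-J_\KK\ge c$ on some system satisfying \eqref{eq:bounded}:
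\begin{enumerate}
\item[(a)] the learner is open-loop and $N\le c\,n^{1-1/(2L)}$;
\item[(b)] the learner is arbitrary and $N\le n^{1-4/(L+2)}/\log^2n$.
\end{enumerate}
\end{theorem}

We hide the optimal gains in a long product of random orthogonal matrices. The learner knows each factor only on a small subspace, and each such factor erases most of the information about its argument. We first make this precise.

A \emph{frame} is an $r\times T$ matrix with orthonormal columns, where $2T\le r$. If $E$ and $F$ are independent frames and one of them is uniformly distributed, then concentration on the sphere and a net argument give
\begin{equation}\label{eq:corner}
\mathbb P\Big[\|E^\top F\|>C\sqrt{(T+s)/r}\Big]\le e^{-s},\qquad s\ge0 .
\end{equation}
Let $\Omega_1,\dots,\Omega_h$ be independent Haar orthogonal matrices conditioned on $\Omega_jE_j=F_j$, for given frames $E_j,F_j$. For a frame $V_0$, the sequence $V_j=\Omega_jV_{j-1}$ has the same law as the chain
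\begin{equation}\label{eq:chain}
a_j=E_j^\top V_{j-1},\qquad V_j=F_ja_j+U_j(I-a_j^\top a_j)^{1/2},
\end{equation}
where the $U_j$ are independent uniform frames orthogonal to $F_j$. Indeed, $\Omega_jV_{j-1}-F_ja_j$ is orthogonal to $F_j$, has Gram matrix $I-a_j^\top a_j$, and has a law invariant under orthogonal maps fixing $F_j$.

\begin{lemma}\label{lem:contract}
Let $(V_j,a_j)$ and $(\tilde V_j,\tilde a_j)$ follow \eqref{eq:chain} from two initial frames, with the same $E_j,F_j,U_j$. Put
\[
\vartheta=\max\Big\{\|\tilde a_1\|,\ \max_{j\le h}\|a_j\|,\ \max_{j<h}\|E_{j+1}^\top F_j\|\Big\}.
\]
Then $\|V_h-\tilde V_h\|\le2(7\vartheta)^h$.
\end{lemma}

\begin{proof}
The bound is trivial unless $7\vartheta\le1$. If $\|a\|,\|\tilde a\|\le\rho\le1/2$, the power series of the square root gives
\[
\|(I-a^\top a)^{1/2}-(I-\tilde a^\top\tilde a)^{1/2}\|\le\frac{\|a^\top a-\tilde a^\top\tilde a\|}{2\sqrt{1-\rho^2}}\le2\rho\|a-\tilde a\| .
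\]
Let $\delta_j=\|a_j-\tilde a_j\|$, so that $\delta_1\le2\vartheta$. Whenever $\delta_j\le2\vartheta$, we may use $\rho=3\vartheta$. Multiplying \eqref{eq:chain} by $E_{j+1}^\top$ then gives $\delta_{j+1}\le(\vartheta+6\vartheta)\delta_j$. By induction, $\delta_h\le2\vartheta(7\vartheta)^{h-1}$. Finally, $\|V_h-\tilde V_h\|\le(1+6\vartheta)\delta_h$.
\end{proof}

In both constructions, $r=\lfloor n/(4L)\rfloor$, every block has dimension $r$, and $R=0$. The assumptions on $N$ ensure $2T\le r$.

\begin{proof}[Proof of Theorem~\ref{thm:global}(a)]
Theorem~\ref{thm:sqrt} covers $L=1$, so let $L\ge2$. Consider
\begin{align*}
&x_0^+=0,\qquad x_j^+=O_ju_j\quad(1\le j\le L),\qquad (x_1')^+=O_1'x_0,\\
&(x_j')^+=O_j'u_j',\qquad e_j^+=u_j-x_{j-1},\qquad (e_j')^+=u_j'-x_{j-1}'\quad(2\le j\le L),
\end{align*}
with state cost $\lambda\|x_L-x_L'\|^2+\sum_{j\ge2}(\|e_j\|^2+\|e_j'\|^2)$. The constant $\lambda\le1$ is chosen below. The pattern allows $u_j(t)=D_j(t)x_{j-1}(t)$ and $u_j'(t)=D_j'(t)x_{j-1}'(t)$ with diagonal gains.

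Let $S$ be a diagonal matrix of independent uniform signs. Let $O_1,\dots,O_L,O_2',\dots,O_L'$ be independent Haar orthogonal matrices, and define $O_1'$ by
\begin{equation}\label{eq:planted}
O_L'\cdots O_1'=O_L\cdots O_1S .
\end{equation}

\emph{A good controller reveals $S$.} In closed loop, a state block with index $j$ at time $t$ depends only on noise and on blocks with index $j-1$ at time $t-1$. Thus $\J$ is a sum of terms, one for each value of $t-j$, which involve disjoint sets of gains. The sub-optimality is at least that of the term $t=j$.

Write $D_j=D_j(j-1)$ and $\Pi_j=O_LD_L\cdots O_jD_j$. Define the primed versions in the same way, with $D_1'=I$. Up to an additive constant, the term $t=j$ is at least $\eta^2+\lambda\phi$, with equality when $\eta=0$, where
\[
\eta^2=\sum_{j\ge2}\big(\|D_j-I\|_F^2+\|D_j'-I\|_F^2\big),\qquad
\phi=\|\Pi_1-\Pi_1'\|_F^2+\sum_{j\ge2}\big(\|\Pi_j\|_F^2+\|\Pi_j'\|_F^2\big).
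\]
Here we used that every state block has covariance at least $I$.

All factors have norm at most one. Resetting $D_j=D_j'=I$ for all $j\ge2$ therefore changes $\phi$ by at most $C_0\sqrt r\,\eta$, where $C_0\ge1$ depends only on $L$. After the reset, \eqref{eq:planted} gives $\phi=\|D_1-S\|_F^2+2(L-1)r$. Choose $\lambda=C_0^{-2}$ and compare with the controller that has $D_1=S$ and $\eta=0$. We obtain
\begin{equation}\label{eq:gapA}
n(J-J_\KK)\ge\eta^2-\lambda C_0\sqrt r\,\eta+\lambda\|D_1-S\|_F^2\ge\lambda\big(\|D_1-S\|_F^2-r/4\big).
\end{equation}

\emph{The data do not reveal $S$.} Let $\Xi=V\Lambda$ be the polar decomposition of the $r\times T$ matrix of values of $x_0$ entering the transitions. The frame $V$ is uniform and independent of $\Lambda$. Put $h=2L-1$ and
\[
(\Omega_1,\dots,\Omega_h)=(O_1,\dots,O_L,O_L'^\top,\dots,O_2'^\top).
\]
The inputs are fixed in advance. Apart from independent noise, the data are therefore a function of $\Xi$, of
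\[
Y=O_1'\Xi+W=\Omega_h\cdots\Omega_1SV\Lambda+W,
\]
where $W$ is standard Gaussian, and of the restrictions of $O_1,\dots,O_L,O_2',\dots,O_L'$ to fixed $T$-dimensional subspaces. Write these restrictions as $\Omega_jE_j=F_j$. For $j\le L$, the frame $E_j$ is fixed and $F_j$ is uniform. For $j>L$, the frame $F_j$ is fixed and $E_j$ is uniform.

Let $P_S$ be the law of $(\Xi,Y,(E_j,F_j)_j)$ given $S$. Let $P_0$ be the law obtained when $SV$ is replaced in $Y$ by an independent uniform frame $V_0$. Couple the two by running \eqref{eq:chain} from $\tilde V_0=SV$ and from $V_0$ with the same $U_j$. Each $V_j$ is uniform and independent of all the $E_i,F_i$. Thus \eqref{eq:corner} applies to every term in the definition of $\vartheta$, and $\E\vartheta^{2h}\le C(T/r)^h$. Convexity of relative entropy and Lemma~\ref{lem:contract} give
\[
\mathrm{KL}(P_S\|P_0)\le\tfrac12\E\|(V_h-\tilde V_h)\Lambda\|_F^2\le C(T/r)^h\,rT=Cr\,\frac{T^{2L}}{r^{2L-1}} .
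\]
For $c$ small enough, this is at most $r/4$. Since $P_0$ does not depend on $S$, the mutual information between $S$ and the data is also at most $r/4$. Independence of the signs and Pinsker's inequality give
\[
\sum_i\E\big(\E[S_{ii}\mid\text{data}]\big)^2\le2\sum_iI(S_{ii};\text{data})\le2I(S;\text{data})\le r/2 .
\]
Every estimate $D_1$ therefore has $\E\|D_1-S\|_F^2\ge r/2$, and \eqref{eq:gapA} completes the proof.
\end{proof}

An adaptive learner could connect the factors in this system by applying $u_j=x_{j-1}$ and $u_j'=x_{j-1}'$. To prevent this, we now hide signs between every two factors.

\begin{proof}[Proof of Theorem~\ref{thm:global}(b)]
Theorem~\ref{thm:sqrt} covers $L\le6$, so let $L\ge7$. Consider
\[
x_0^+=0,\quad x_j^+=O_ju_j\ \ (1\le j\le L),\quad (x_1')^+=O'x_0,\quad (x_j')^+=x_{j-1}'\ \ (2\le j\le L),
\]
with state cost $\|x_L-x_L'\|^2$. The pattern allows $u_j(t)=D_j(t)x_{j-1}(t)$ with diagonal gains. Let $O=(O_1,\dots,O_L)$ be independent Haar matrices and $S=(S_1,\dots,S_L)$ independent uniform diagonal sign matrices. Put $\Omega_j=O_jS_j$ and $O'=\Omega_L\cdots\Omega_1$.

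\emph{A good controller correlates with $S_1$.} In the notation of part (a), the term $t=j$ of $\J$ equals a constant plus
\[
\|\Pi_1-O'\|_F^2+\sum_{j\ge2}\|\Pi_j\|_F^2\ \ge\ r-2r\chi,\qquad\chi:=\tr(O'^\top\Pi_1)/r .
\]
The choice $D_j=S_j$ for $j<L$ and $D_L=S_L/L$ gives the left side the value $r(1-1/L)$. Hence $n(J-J_\KK)\ge r(1/L-2\chi)$.

Fix $S$, the gains, and the determinants of the $O_j$. For symmetric $M$ we have $\E[O_j^\top MO_j]=(\tr M/r)I$, so $\chi$ has mean $\prod_j(\tr(S_jD_j)/r)$. Moreover, $\chi$ is $(C/\sqrt r)$-Lipschitz in $O$ for the Frobenius norm. By \cite[Theorem 5.17]{meckes}, an $\ell$-Lipschitz function of independent Haar orthogonal matrices with fixed determinants deviates from its mean by more than $s$ with probability at most $2e^{-(r-2)s^2/(24\ell^2)}$.

The deviation of $\chi$ from its mean is multilinear in the gains. A union bound over the $2^{Lr}$ vertices shows that its expected supremum is at most $C/\sqrt r$. For the learner's gains, this yields
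\begin{equation}\label{eq:gapB}
\frac nr\,\E(J(\hat\K)-J_\KK)\ge\frac1L-2\,\E\frac{|\tr(S_1D_1)|}{r}-\frac{C}{\sqrt r}.
\end{equation}

\emph{A null experiment.} Reveal in advance $\Xi=V\Lambda$, defined as in part (a), together with $Y=O'V\Lambda+W$ and all other noise. The experiment then reduces to $T$ adaptive orthonormal queries to each $O_j$, with results $O_jE_j'=F_j$. Let $\mathsf H$ denote this whole history, and put $E_j=S_jE_j'$, so that $\Omega_jE_j=F_j$.

In the null experiment, with expectation $\E_0$, replace $V$ in $Y$ by an independent uniform frame $V_0$, and put $V_j=\Omega_jV_{j-1}$. Then $V_L$ is uniform and independent of $(S,O,\Xi,W)$. The history is a function of $(O,V_L,\Xi,W)$ and independent noise, so it is independent of $S$. Consequently $\E_0|\tr(S_1D_1)|\le\sqrt r$. By \eqref{eq:gapB}, it suffices to show that the true and null laws of $(S,\mathsf H)$ are at total variation distance $o(1)$.

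\emph{The likelihood ratio.} Let $\varphi$ be the standard Gaussian density and $p_0$ the null density of $Y$ given $\Xi$. The likelihood ratio of $(S,\mathsf H)$ is
\[
\mc L=\E_0\big[\varphi(Y-O'V\Lambda)\mid S,\mathsf H\big]\big/p_0(Y).
\]
Under the null, $O$ is independent of $(S,\Xi,Y)$. Given $(S,\mathsf H)$, the $\Omega_j$ are therefore independent Haar matrices subject to $\Omega_jE_j=F_j$. It follows that $\mc L=\int\varphi(Y-\tilde V_L\Lambda)\,dU/p_0(Y)$, where $\tilde V_j$ is the chain \eqref{eq:chain} started at $V$ and $dU$ is the uniform law of the $U_j$.

By Bayes' rule, the null law of $(O,V_0)$ given $(S,\mathsf H)$ has density $\varphi(Y-V_L\Lambda)/p_0(Y)$ with respect to the product of this conditional Haar law and the uniform law. Define $U_1,\dots,U_L$ from the null sequence $V_j$ through \eqref{eq:chain}; almost surely $\|a_j\|<1$, so they are well defined. Then $(V_0,U)$ has the same density with respect to $dV_0\,dU$. Running $\tilde V_j$ with these $U_j$, we get
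\[
\mc L=\E_0\Big[\frac{\varphi(Y-\tilde V_L\Lambda)}{\varphi(Y-V_L\Lambda)}\ \Big|\ S,\mathsf H\Big]
=\E_0\big[e^{-\langle W,\Delta\rangle-\|\Delta\|_F^2/2}\mid S,\mathsf H\big],\qquad\Delta=(V_L-\tilde V_L)\Lambda .
\]
By Jensen's inequality, the total variation distance satisfies
\begin{equation}\label{eq:tv}
\E_0(1-\mc L)_+\le\E_0\min\big\{1,\ \|W\|_F\|\Delta\|_F+\|\Delta\|_F^2/2\big\}.
\end{equation}

\emph{Bounding $\vartheta$ under the null.} Given $(V_L,\Xi,W)$, the learner makes orthonormal queries to independent Haar matrices. Each $F_j$ is therefore a uniform frame independent of $V_L$, and \eqref{eq:corner} applies to $a_L=F_L^\top V_L$. The other matrices in the definition of $\vartheta$ are
\[
\tilde a_1=E_1'^\top S_1V,\qquad E_{j+1}^\top F_j=E_{j+1}'^\top S_{j+1}F_j,\qquad a_j^\top=V_j^\top F_j=(O_{j+1}^\top V_{j+1})^\top S_{j+1}F_j\quad(j<L).
\]
The frame $V_{j+1}$ is a function of $O$, $V_L$ and $S_{j+2},\dots,S_L$. Each of these matrices thus has the form $\sum_is_iy_if_i^\top$, where the $y_i$ are the rows of a frame, the $f_i$ are the rows of a uniform frame, and the signs $s_i$ are independent of both.

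By \eqref{eq:corner} and a union bound, with probability at least $1-1/r$, every set $I$ of $T$ indices satisfies
\[
\Big\|\sum_{i\in I}f_if_i^\top\Big\|\le v:=CT\log r/r .
\]
On this event, $\|\sum_i\|f_i\|^2y_iy_i^\top\|\le v$. The weights $\|y_i\|^2$ lie in $[0,1]$ and sum to $T$, so they are a convex combination of indicators of such sets $I$. Hence also $\|\sum_i\|y_i\|^2f_if_i^\top\|\le v$. The matrix Rademacher inequality \cite{tropp} then gives $\mathbb P[\|\sum_is_iy_if_i^\top\|>s]\le2Te^{-s^2/(2v)}$.

It follows that, with probability $1-o(1)$, we have $\vartheta\le C\sqrt{T/r}\,\log r$ and $\|W\|_F^2,\|\Lambda\|_F^2\le2rT$. On this event, Lemma~\ref{lem:contract} and the assumption on $N$ give
\[
\|W\|_F\|\Delta\|_F+\|\Delta\|_F^2/2\le CrT\vartheta^L\le Cr^{1-L/2}\,T^{1+L/2}\log^Lr\le C/\log^2r .
\]
Thus \eqref{eq:tv} tends to zero uniformly over learners, which completes the proof.
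\end{proof}

\begin{remark}
Theorem~\ref{thm:global} does not depend on the weights being singular. Adding $\varepsilon I$ to $Q$ and $R$ leaves the data unchanged and changes $J$ by at most $C\varepsilon$ on $\KK$. Both bounds therefore hold with positive definite weights.
\end{remark}

\section{Conclusion \& Discussion}\label{sec:conclusion}

For fixed-horizon LQG problems with bounded matrices and sparse controllers with bounded gains, we showed that a good distributed controller can be learned long before the data are persistently exciting. When the one-step cost is uniformly strongly convex in the input, matching the price of decentralization up to a constant factor and a small additive constant takes $\Theta(\sqrt n)$ trajectories, while identification takes $\Omega(n)$. Matching the best distributed controller up to a small additive constant takes $\Theta(n^{1-1/(2L)})$ open-loop trajectories, and $n^{1-\Theta(1/L)}$ trajectories under arbitrary experiments.

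These results have limits. They concern the average cost per state over a finite horizon, so they neither certify stability nor protect each individual node. The constants in Theorems~\ref{thm:closed} and~\ref{thm:open} can grow exponentially or faster in $L$. The learner of Theorem~\ref{thm:open} solves a non-convex program, and we make no claim about its running time. Finally, for $L\ge2$ we have not determined the exact exponent for finding the best distributed controller with adaptive experiments. It lies between $\max\{1/2,\,1-4/(L+2)\}$ and $1-1/(2L)$.

\end{document}
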